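# A Tolerance Threshold and Sharp Lipschitz Bounds for Approximate Solution Maps in Convex Set Optimization under the Minkowski-Difference Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study approximate solutions of convex set optimization problems on bounded feasible sets, ordered through the Minkowski difference. The known Lipschitz theorem for this order applies only when all values of the objective are translates of one set. We allow the values to change shape, and we measure perturbations by a family of distances, one of which is equivalent to the Hausdorff distance when the cone is normal. Whenever a scalar margin is positive, we bound the distance between approximate solution sets. Interval-valued problems attain the bound for all admissible values of its parameters, and the known theorem follows as a special case. For a continuous problem with compact feasible set and weakly compact values, we identify a critical tolerance. The approximate weak solution map is closed-valued and Lipschitz near the problem exactly when the tolerance exceeds the critical one, and it is not upper semicontinuous at smaller positive tolerances. If the image space is reflexive, the critical tolerance vanishes on a dense $G_\delta$ set of such problems.

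2020 *Mathematics Subject Classification.* 49J53, 49K40, 90C31.

*Key words and phrases.* Set optimization; Minkowski difference; nonlinear scalarization; approximate solutions; Lipschitz continuity.

## 1. Introduction

In set optimization, decisions are ranked by comparing their sets of outcomes. Karaman et al. [10] introduced orders based on the Minkowski difference. Under their $m_2$-order, a set $A$ precedes a set $B$ when a translate of $B$ in a negative direction fits inside $A$. The comparison involves both position and shape, and an arbitrarily small change of shape can destroy it.

Most stability results for these orders are qualitative. Preechasilp and Wangkeeree [12] and Yang, Li and Xu [17] gave sufficient conditions for semicontinuity of solution maps. Ansari, Hussain and Sharma [1] studied Painlevé–Kuratowski convergence of solution sets. Gupta and Srivastava [5] treated approximate weak solutions and well-posedness.

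The quantitative theory of approximate solutions goes back to Attouch and Wets [2], who proved Lipschitz stability of the $\varepsilon$-minimizers of scalar convex problems. In vector optimization, error bounds for merit functions were studied by Liu, Ng and Yang [11] and recently by Han [6]. For set problems with set less relations, see Han and Li [8] and Han [7].

The closest work, and the only Lipschitz theorem we know for the $m_2$-order, is Theorem 5.6 of Preechasilp and Wangkeeree [13]. It concerns compact convex feasible sets $K(\kappa)$ of diameter at most $\rho$ that are $q$-Lipschitz in $\kappa$. The objective $F(x,\mu)$ is compact-valued and convex in $x$, and any two of its values at a given $\mu$ have a nonempty Minkowski difference. It is also $M$-Lipschitz in $x$ and $L$-Lipschitz in $\mu$ for a gap distance $G_e$. The conclusion is that, for tolerances $\varepsilon_1,\varepsilon_2>\beta>0$, the Hausdorff distance between approximate solution sets is at most

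$$
\frac{\rho}{\beta}|\varepsilon_1-\varepsilon_2|+\Big(q+\frac{2\rho qM}{\beta}\Big)\|\kappa_1-\kappa_2\|+\frac{2\rho L}{\beta}\|\mu_1-\mu_2\|. \tag{1.1}
$$

These hypotheses force $F(x,\mu)=f(x,\mu)+A$ with a single-valued $f$ and a fixed set $A$ (Lemma 2.1). The problem is then a vector optimization problem; compare [4]. We treat convex objectives whose values change shape, and we improve that theorem in three ways.

First, we attach to a problem and a tolerance $\varepsilon$ a *margin* in $[0,\varepsilon]$. Suppose that two problems with feasible sets of diameter at most $\rho$ differ by at most $r$ in the decisions and $\delta$ in the values. If $0<\varepsilon_2\le\varepsilon_1$ and both margins at $\varepsilon_1$ are at least $\omega>0$, the distance between their approximate solution sets is at most

$$
r+\rho\Big(1-\frac{\varepsilon_2}{\varepsilon_1}\cdot\frac{\omega}{\omega+2\delta}\Big)
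$$

(Theorem 5.1). This bound is attained for all admissible parameters. In the setting of [13] the margin equals the tolerance, and we recover (1.1) without compactness.

Second, we give a necessary and sufficient condition. For a continuous problem with compact feasible set and weakly compact values, we define a critical tolerance $\varepsilon^*$ from the unperturbed data. The approximate weak solution map is closed-valued and Lipschitz near the problem if and only if $\varepsilon>\varepsilon^*$ (Theorem 5.3). For $0<\varepsilon<\varepsilon^*$, even upper semicontinuity fails.

Third, we show that the condition usually holds. When the image space is reflexive, $\varepsilon^*=0$ on a dense $G_\delta$ set of these problems (Corollary 5.1). For Lipschitz objectives that are uniformly convex of order $p\ge2$, we obtain an explicit Lipschitz constant of the optimal order $\varepsilon^{1-p}$ (Theorem 5.4).

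Several of our tools are classical. We use the embedding of convex sets into a vector space due to Rådström [14] and Hörmander [9], and merit functions in the spirit of [11]. Moving along a segment towards a better point is the device of Robinson [15] and of [2], and it is also used in [13].

Section 2 fixes the setting. Section 3 introduces the distances, two scalarizing maps and the margin. Section 4 relates the critical tolerance to the margin and to upper semicontinuity. Section 5 contains the Lipschitz theorems and the examples showing their sharpness.

## 2. Preliminaries

Let $X$ and $Y\neq\{0\}$ be real normed spaces. Let $C\subset Y$ be a pointed convex cone containing $0$, and fix $e\in\operatorname{int}C$. We write $\mathcal B$ for the family of nonempty closed bounded convex subsets of $Y$, and $\mathcal H$ for the Hausdorff distance. A set-valued map is *upper semicontinuous* (usc) at a point if every open set containing its value there also contains its values at all nearby points.

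For nonempty $A,B\subset Y$, let $A\dot-B:=\{y:y+B\subset A\}$. The relations of [10] can be written as

$$
\begin{aligned}
A\preceq_C^{m_2}B&\iff B-c\subset A\ \text{ for some }c\in C,\\
A\prec_C^{m_2}B&\iff B-c\subset A\ \text{ for some }c\in\operatorname{int}C.
\end{aligned}
$$

With $\inf\varnothing=+\infty$, the scalarization of [10] and the gap distance of [13] are

$$
I_e^{m_2}(A,B):=\inf\{t:A\preceq_C^{m_2}te+B\},\qquad G_e(A,B):=\max\{I_e^{m_2}(A,B),I_e^{m_2}(B,A)\}.
$$

**Definition 2.1.** A map $F:K\rightrightarrows Y$ on a convex set $K$ is *$m_2$ $C$-convex* if

$$
F((1-s)x+sy)\preceq_C^{m_2}(1-s)F(x)+sF(y)\qquad(x,y\in K,\ s\in[0,1]).
$$

**Lemma 2.1.**

(i) *If $A,B$ are nonempty and bounded, and $A\dot-B$ and $B\dot-A$ are nonempty, then $A$ is a translate of $B$. In particular, this holds if $G_e(A,B)<\infty$.*

(ii) *An $m_2$ $C$-convex map with nonempty closed bounded values takes its values in $\mathcal B$.*

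*Proof.* If $A$ is nonempty and bounded and $y+A\subset A$, iteration gives $y=0$.

(i) If $a+B\subset A$ and $b+A\subset B$, then $a+b+A\subset A$. Hence $b=-a$ and $A=a+B$.

(ii) Taking $x=y$ shows that each value $A$ satisfies $\frac12A+\frac12A-c\subset A$ for some $c\in C$. Then $A-c\subset A$, so $c=0$. A closed midpoint convex set is convex. □

Let $V$ be the vector space of real functions on $Y^*$, and let $h_A\in V$ be the support function of a nonempty bounded set $A$. For $v,w\in V$, define

$$
v\preceq w\iff w\le v+h_{\{c\}}\ \text{ pointwise, for some }c\in C. \tag{2.1}
$$

This preorder is compatible with addition and with multiplication by nonnegative scalars. By the separation theorem, if $A\in\mathcal B$ and $B$ is nonempty and bounded, then $A\preceq_C^{m_2}B$ if and only if $h_A\preceq h_B$.

We identify $A\in\mathcal B$ with $h_A$, and $y\in Y$ with $h_{\{y\}}$. *Every relation written with the plain symbol $\preceq$ is read in $V$*, so terms may be cancelled or moved from one side to the other.

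Since $0\notin\operatorname{int}C$, we can fix $\xi_0\in Y^*$ with $\xi_0\ge0$ on $C$ and $\xi_0(e)=1$. The linear functional $\ell(v):=-v(-\xi_0)$ satisfies

$$
v\preceq w\ \Rightarrow\ \ell(v)\le\ell(w),\qquad \ell(e)=1,\qquad \ell(A)=\inf_{a\in A}\xi_0(a). \tag{2.2}
$$

**Definition 2.2.** A *problem* is a pair $P=(K,F)$, where $K\subset X$ is nonempty, bounded and convex, $F:K\to\mathcal B$ is $m_2$ $C$-convex, and $\ell\circ F$ is bounded below.

The last condition holds, for example, when $\bigcup_{x\in K}F(x)$ is bounded.

**Definition 2.3** ([5, 13]). Let $P=(K,F)$ be a problem and $\varepsilon>0$. A point $x\in K$ is

(i) an *$\varepsilon$-minimal solution* if no $y\in K$ satisfies $F(y)\ne F(x)$ and $F(y)+\varepsilon e\preceq_C^{m_2}F(x)$;

(ii) a *weak $\varepsilon$-minimal solution* if no $y\in K$ satisfies $F(y)+\varepsilon e\prec_C^{m_2}F(x)$.

The corresponding solution sets are denoted by $S(\varepsilon,P)$ and $S^w(\varepsilon,P)$.

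**Remark 2.1.** The proof of (1.1) in [13] uses Lemma 2.2 of that paper, which asserts that $I_e^{m_2}(A,F(\cdot))$ is concave when $F$ is $m_2$ $C$-convex. This fails in general. For $C=\mathbb R^2_+$, $e=(1,1)$, $A=\{0\}$ and $F(x)=\{(x,-x)\}$, the function equals $|x|$. We use no result of [13], and Theorem 5.2 gives an independent proof of (1.1).

## 3. Distances and properties of the scalarizing maps

For the rest of the paper, fix $D\in\mathcal B$ with $0\in D$. This set specifies which changes of shape are allowed. The main cases are $D=\{0\}$ and the closed unit ball of $Y$. The distances, the margin and the critical tolerance defined below all depend on $D$. Put

$$
d:=-h_D\in V,\qquad u:=e+d,\qquad k:=\ell(u)\ge1.
$$

Then $0\preceq e$ and $0\preceq d$. For $A,B\in\mathcal B$, define

$$
G(A,B):=\inf\{\delta\ge0:\ A\preceq B+\delta u,\ B\preceq A+\delta u\}\in[0,\infty].
$$

**Proposition 3.1.**

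(i) *$G$ is an extended pseudometric, and $|\ell(A)-\ell(B)|\le kG(A,B)$.*

(ii) *If $D=\{0\}$, then $G=G_e$.*

(iii) *If $D$ is the closed unit ball, then $G\le\mathcal H$. If in addition $C$ is normal, say $\|c\|\le N\|c+c'\|$ for $c,c'\in C$, then $\mathcal H\le(1+2N)(1+\|e\|)G$.*

*Proof.* Part (i) follows from transitivity and (2.2).

(ii) Here $u=e$, so $G=\max\{0,G_e\}$. Moreover $G_e\ge0$, because $I_e^{m_2}(A,B)\ge\ell(A)-\ell(B)$.

(iii) If $\mathcal H(A,B)\le\delta$, then $h_B-\delta h_D\le h_A$. Thus $A\preceq B+\delta d\preceq B+\delta u$, and symmetrically.

Conversely, let $G(A,B)<\delta$. There are $c,c'\in C$ with

$$
h_B+\delta h_{\{e\}}-\delta h_D\le h_A+h_{\{c\}},\qquad h_A+\delta h_{\{e\}}-\delta h_D\le h_B+h_{\{c'\}}.
$$

Adding gives $\|2\delta e-c-c'\|\le2\delta$, so $\|c\|,\|c'\|\le2N(1+\|e\|)\delta$. The same two inequalities now give $|h_A-h_B|\le(1+2N)(1+\|e\|)\delta$ on the dual unit ball. □

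**Definition 3.1.** Problems $P=(K,F)$ and $P'=(K',F')$ are *$(r,\delta)$-close* if every $x\in K$ has a *partner* $x'\in K'$ with

$$
\|x-x'\|\le r,\qquad G(F(x),F'(x'))\le\delta,
$$

and every $x'\in K'$ has such a partner in $K$. The extended pseudometric $\Delta(P,P')$ is the infimum of all $\delta$ for which $P$ and $P'$ are $(\delta,\delta)$-close.

For a problem $P=(K,F)$, a point $x\in K$ and $\varepsilon\ge0$, we define two scalarizing maps:

$$
\begin{aligned}
\psi_P(x)&:=\sup\{t\in\mathbb R:\ F(y)+te\preceq F(x)\text{ for some }y\in K\},\\
\theta_P(\varepsilon,x)&:=\sup\{a\in\mathbb R:\ F(y)+\varepsilon e+au\preceq F(x)\text{ for some }y\in K\}.
\end{aligned}
$$

We omit the subscript when $P$ is clear. The first map describes the solution sets, while the second is stable under perturbations. In both definitions, every number below the supremum is admissible. By (2.2),

$$
0\le\theta(0,x)\le\psi(x)\le\ell(F(x))-\inf_K\ell\circ F<\infty. \tag{3.1}
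$$

Transitivity gives, for $x,z\in K$,

$$
\begin{aligned}
F(z)+te\preceq F(x)&\ \Rightarrow\ \psi(z)\le\psi(x)-t,\\
F(z)+au\preceq F(x)&\ \Rightarrow\ \theta(\varepsilon,z)\le\theta(\varepsilon,x)-a.
\end{aligned} \tag{3.2}
$$

**Lemma 3.1.** *For $\varepsilon>0$,*

$$
\{\psi<\varepsilon\}\subset S(\varepsilon,P)\subset S^w(\varepsilon,P)=\{\psi\le\varepsilon\}.
$$

*Proof.* Since $\operatorname{int}C=\bigcup_{\eta>0}(C+\eta e)$, the relation $F(y)+\varepsilon e\prec_C^{m_2}F(x)$ holds if and only if $F(y)+te\preceq F(x)$ for some $t>\varepsilon$. This proves the equality. That relation also implies $\ell(F(y))<\ell(F(x))$, hence $F(y)\neq F(x)$, which proves the second inclusion. The first inclusion follows from the definition of $\psi$. □

**Definition 3.2.** A point $x\in K$ is *tight* if there are no $z\in K$, $b\in Y$ and $a>0$ with

$$
b+F(x)+aD\subset F(z).
$$

The *critical tolerance* of $P$ is

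$$
\varepsilon^*(P):=\sup\big(\{0\}\cup\{\psi(x):x\text{ is tight}\}\big).
$$

When $D$ is the unit ball, $x$ is tight if no uniform neighborhood of $F(x)$ can be translated into a value of $F$. When $D=\{0\}$, no point is tight and $\varepsilon^*(P)=0$.

**Lemma 3.2.** *Let $x\in K$ and $0\le\varepsilon\le\varepsilon'$.*

(i) *$0\le\theta(\varepsilon,x)-\theta(\varepsilon',x)\le\varepsilon'-\varepsilon$.*

(ii) *If $\psi(x)\le\varepsilon$, then $\theta(\varepsilon,x)\le0$. If $\psi(x)>\varepsilon$, then $\theta(\varepsilon,x)\ge0$.*

(iii) *If $x$ is tight, then $\theta(0,x)=0$. If $x$ is not tight and $\psi(x)>\varepsilon$, then $\theta(\varepsilon,x)>0$.*

(iv) *If $P$ and $P'=(K',F')$ are $(r,\delta)$-close, then for every $x'\in K'$,*

$$
|\theta_P(\varepsilon,x)-\theta_{P'}(\varepsilon,x')|\le\delta+G(F(x),F'(x')).
$$

*Proof.* Part (i) follows from $0\preceq(\varepsilon'-\varepsilon)e\preceq(\varepsilon'-\varepsilon)u$. Together with (3.1), this also shows that $\theta$ is finite.

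(ii) If $a>0$ is admissible for $\theta(\varepsilon,x)$, then $\varepsilon+a$ is admissible for $\psi(x)$. If $\psi(x)>\varepsilon$, then $a=0$ is admissible for $\theta(\varepsilon,x)$.

(iii) If $F(z)+au\preceq F(x)$ with $a>0$, then (2.1) gives $F(x)+aD-ae-c\subset F(z)$ for some $c\in C$. So $x$ is not tight, which proves the first assertion.

Now let $b+F(x)+aD\subset F(z)$ with $a>0$, and choose $T>0$ with $Te-b\in C$. Then $F(z)+ad\preceq F(x)+Te$. If $\psi(x)>\varepsilon$, choose $t>\varepsilon$ and $y\in K$ with $F(y)+te\preceq F(x)$. Convexity gives

$$
F((1-s)y+sz)+\big((1-s)t-sT\big)e+sa\,d\preceq F(x)\qquad(0<s<1).
$$

For small $s$ we have $(1-s)t-sT\ge\varepsilon+sa$. Hence $\theta(\varepsilon,x)\ge sa>0$.

(iv) We may assume that $g:=G(F(x),F'(x'))$ is finite. Let $F(y)+\varepsilon e+au\preceq F(x)$, let $y'\in K'$ be a partner of $y$, and let $\eta>0$. Then $F'(y')\preceq F(y)+(\delta+\eta)u$ and $F(x)\preceq F'(x')+(g+\eta)u$. Consequently,

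$$
F'(y')+\varepsilon e+(a-\delta-g-2\eta)u\preceq F'(x').
$$

Thus $\theta_{P'}(\varepsilon,x')\ge\theta_P(\varepsilon,x)-\delta-g$. Exchanging the two problems completes the proof. □

**Definition 3.3.** The *margin* of $P$ at the tolerance $\varepsilon>0$ is

$$
\omega(\varepsilon,P):=\inf_{x\in K}\max\{\theta(0,x),\ \theta(0,x)-\theta(\varepsilon,x)\}.
$$

**Proposition 3.2.**

(i) *$\theta(0,x)\ge\omega(\varepsilon,P)$ for every $x\in K\setminus S^w(\varepsilon,P)$.*

(ii) *$0\le\omega(\varepsilon,P)\le\varepsilon$. If $D=\{0\}$, then $\omega(\varepsilon,P)=\varepsilon$.*

(iii) *The margin is nondecreasing in $\varepsilon$. If $P$ and $P'$ are $(r,\delta)$-close, then*

$$
|\omega(\varepsilon,P)-\omega(\varepsilon',P')|\le|\varepsilon-\varepsilon'|+4\delta.
$$

*Proof.* (i) At such a point $\theta(\varepsilon,x)\ge0$, so the maximum in Definition 3.3 equals $\theta(0,x)$.

(ii) The first entry of the maximum has infimum $0$ by (3.1). The second lies in $[0,\varepsilon]$, and it equals $\varepsilon$ when $u=e$.

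(iii) Use Lemma 3.2(i), and note that by Lemma 3.2(iv) the values of $\theta_P$ and $\theta_{P'}$ at partners differ by at most $2\delta$. □

## 4. Continuity of approximate solution maps

We begin with an inequality that takes the place of concavity of the scalarization.

**Lemma 4.1.** *For every problem $P$, every $x\in K$ and every $\tau\in(0,1)$,*

$$
\inf_{y\in K}\psi(\tau x+(1-\tau)y)\le\tau\psi(x).
$$

*Consequently, for $\varepsilon>0$, the set $S(\varepsilon,P)$ is nonempty and dense in $S^w(\varepsilon,P)$.*

*Proof.* For $t<\psi(x)$, choose $y$ with $F(y)+te\preceq F(x)$, and put $z=\tau x+(1-\tau)y$. Convexity gives $F(z)+(1-\tau)te\preceq F(x)$. By (3.2), $\psi(z)\le\psi(x)-(1-\tau)t$. Letting $t\uparrow\psi(x)$ proves the inequality.

Taking $\tau$ small shows that $\{\psi<\varepsilon\}$ is nonempty. If $\psi(x)\le\varepsilon$, this set has a point within $(1-\tau)\operatorname{diam}K$ of $x$ for every $\tau\in(0,1)$. Now apply Lemma 3.1. □

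Let $\mathcal P$ be the space of problems with $K$ closed and $F$ continuous for $G$, endowed with $\Delta$. We call $P\in\mathcal P$ *compact* if $K$ is compact and the values of $F$ are weakly compact.

**Lemma 4.2.** *If $P\in\mathcal P$ and $\omega(\varepsilon,P)>0$, then $S^w(\varepsilon,P)$ is closed.*

*Proof.* If $x\in K\setminus S^w(\varepsilon,P)$, then $\theta(0,x)>0$ by Proposition 3.2(i). By Lemma 3.2(iii), $x$ is not tight and $\theta(\varepsilon,x)>0$. With Lemma 3.2(ii), this gives

$$
S^w(\varepsilon,P)=\{x\in K:\theta(\varepsilon,x)\le0\}.
$$

The function $\theta(\varepsilon,\cdot)$ is continuous, by Lemma 3.2(iv) with $P'=P$ and $\delta=0$. □

**Theorem 4.1.** *Let $P$ be compact and $\varepsilon>0$. Then $\omega(\varepsilon,P)>0$ if and only if $\varepsilon>\varepsilon^*(P)$.*

*Proof.* Suppose that $\omega(\varepsilon,P)>0$. By Proposition 3.2(iii), $\omega(\varepsilon',P)>0$ for some $\varepsilon'\in(0,\varepsilon)$. Every tight point $x$ has $\theta(0,x)=0$, so it belongs to $S^w(\varepsilon',P)$ by Proposition 3.2(i). Hence $\varepsilon^*(P)\le\varepsilon'<\varepsilon$.

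Suppose now that $\omega(\varepsilon,P)=0$. By continuity and compactness, the infimum defining the margin is attained at some $x\in K$. Then $\theta(0,x)=\theta(\varepsilon,x)=0$. We claim that $\psi(x)\ge\varepsilon$.

Choose $y_n\in K$ with $F(y_n)+\varepsilon e\preceq F(x)+u/n$. Passing to a subsequence, we may assume that $y_n\to y\in K$. By continuity of $F$, there are positive numbers $\delta_n\to0$ with $F(y)+\varepsilon e\preceq F(x)+\delta_nu$. Thus, for some $c_n\in C$,

$$
h_{F(x)}+(\delta_n-\varepsilon)h_{\{e\}}-h_{\{c_n\}}\le h_{F(y)}+\delta_nh_D. \tag{4.1}
$$

Fix $b\in F(x)$. By (4.1),

$$
b+(\delta_n-\varepsilon)e-c_n\in\operatorname{cl}(F(y)+\delta_nD).
$$

So the distance from $c_n$ to the weakly compact set $\{b-\varepsilon e-b':b'\in F(y)\}$ tends to zero. Hence $(c_n)$ has a weak cluster point $c$, and $c\in\operatorname{cl}C$ because $C$ is convex. Passing to the limit in (4.1) at each point of $Y^*$ gives

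$$
h_{F(x)}\le h_{F(y)}+\varepsilon h_{\{e\}}+h_{\{c\}}.
$$

For $\eta>0$ we have $c+\eta e\in C$, so $F(y)+(\varepsilon-\eta)e\preceq F(x)$. This proves the claim.

Since $\psi(x)>0$ and $\theta(0,x)=0$, Lemma 3.2(iii), applied with tolerance $0$, shows that $x$ is tight. Therefore $\varepsilon^*(P)\ge\psi(x)\ge\varepsilon$. □

We shall use the following perturbation. Given a bounded continuous concave function $g:K\to[0,\infty)$, put

$$
F^g(z):=\operatorname{cl}(F(z)+g(z)D),\qquad P^g:=(K,F^g).
$$

In $V$ we have $F^g=F-g\,d$. Since $0\preceq d\preceq u$, it follows that $P^g\in\mathcal P$ whenever $P\in\mathcal P$, and that $\Delta(P,P^g)\le\sup g$.

**Theorem 4.2.** *Let $P\in\mathcal P$ and $0<\varepsilon<\varepsilon^*(P)$. Then $S^w(\varepsilon,\cdot)$ is not usc at $P$, even if the feasible set is kept fixed.*

*Proof.* Choose a tight point $x$ with $\psi(x)>\varepsilon$. For $\eta>0$, let

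$$
g_\eta(z):=\eta(\operatorname{diam}K-\|z-x\|).
$$

Then $P^{g_\eta}\to P$ as $\eta\downarrow0$.

Suppose that $F^{g_\eta}(y)+te\preceq F^{g_\eta}(x)$ for some $y\in K$ and $t>0$. Then $y\ne x$ by (2.2), and cancellation gives

$$
F(y)+te+\eta\|y-x\|\,d\preceq F(x).
$$

Thus $\theta_P(0,x)\ge\min\{t,\eta\|y-x\|\}>0$, which contradicts tightness. Hence $x\in S^w(\varepsilon,P^{g_\eta})$ for every $\eta>0$. The open set $X\setminus\{x\}$ contains $S^w(\varepsilon,P)$ but none of these perturbed solution sets. □

A strict form of convexity makes the critical tolerance vanish.

**Proposition 4.1.** *Suppose that for all distinct $x,y\in K$ there is $a>0$ with*

$$
F\big(\tfrac{x+y}2\big)\preceq_C^{m_2}\tfrac12F(x)+\tfrac12F(y)+aD.
$$

*Then $\varepsilon^*(P)=0$.*

*Proof.* If $\psi(x)>0$, there is $y\ne x$ with $F(y)\preceq F(x)$. The hypothesis gives $F(\frac{x+y}2)\preceq_C^{m_2}F(x)+aD$, so $x$ is not tight. □

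**Example 4.1.** Let $Y=\mathbb R$, $C=[0,\infty)$, $e=1$ and $D=[0,1]$. The interval $[a,a+w]$ is the element $ae-wd$ of $V$. By (2.1), $0\preceq se+td$ if and only if $s,t\ge0$. Hence

$$
\begin{gathered}
[a,a+w]\preceq[a',a'+w']\iff a\le a'\text{ and }w\ge w',\\
G([a,a+w],[a',a'+w'])=\max\{|a-a'|,|w-w'|\}.
\end{gathered}
$$

The tight points of a problem are those whose values have maximal length.

Take $K=[-1,1]$ and $F(x)=[x,\ x+2-\max\{x,0\}]$. Then $\psi(x)=x+1$, the tight points form $[-1,0]$, and $\varepsilon^*(P)=1$.

For $0<\varepsilon<1$ we have $S^w(\varepsilon,P)=[-1,\varepsilon-1]$. Adding $\eta(1+x)$ to the length, for any $\eta>0$, makes every point of $[-1,0]$ a solution. The solution set therefore jumps by at least $1-\varepsilon$. In particular, (1.1) does not remain valid if $G_e$ is simply replaced by the Hausdorff distance. For $\varepsilon>1$, the same problem is Lipschitz stable by Theorem 5.3 below.

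## 5. Lipschitz properties of approximate solution maps

The basic estimate requires neither compactness nor continuity.

**Theorem 5.1.** *Let $P_i=(K_i,F_i)$, $i=1,2$, be problems, and let $0<\varepsilon_2\le\varepsilon_1$. Assume that*

(i) *$P_1$ and $P_2$ are $(r,\delta)$-close;*

(ii) *$\operatorname{diam}K_i\le\rho$ for $i=1,2$;*

(iii) *$\omega(\varepsilon_1,P_i)\ge\omega>0$ for $i=1,2$.*

*Then*

$$
\mathcal H\big(S^w(\varepsilon_1,P_1),S^w(\varepsilon_2,P_2)\big)\le r+\rho\Big(1-\frac{\varepsilon_2}{\varepsilon_1}\cdot\frac{\omega}{\omega+2\delta}\Big). \tag{5.1}
$$

*The same inequality holds with $S$ in place of $S^w$.*

*Proof.* Let $x_1\in S^w(\varepsilon_1,P_1)$, and let $x\in K_2$ be a partner of $x_1$. Write $\theta=\theta_{P_2}$. By Lemma 3.2(ii) and (iv),

$$
\theta(\varepsilon_1,x)\le2\delta. \tag{5.2}
$$

*Step 1.* Fix $0<\tau<\omega/(\omega+2\delta)$. We show that $\tau x+(1-\tau)z\in S^w(\varepsilon_1,P_2)$ for some $z\in K_2$.

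Suppose not, and put $\theta_0=\theta(0,x)$. For $a<\theta_0$, choose $z\in K_2$ with $F_2(z)+au\preceq F_2(x)$, and let $v=\tau x+(1-\tau)z$. By convexity,

$$
F_2(v)+(1-\tau)au\preceq F_2(x).
$$

Since $v\notin S^w(\varepsilon_1,P_2)$, Proposition 3.2(i), Lemma 3.2(ii), (3.2) and (5.2) give

$$
\omega\le\theta(0,v)\le\theta_0-(1-\tau)a,\qquad 0\le\theta(\varepsilon_1,v)\le2\delta-(1-\tau)a.
$$

Letting $a\uparrow\theta_0$, we obtain $\omega\le\tau\theta_0$ and $(1-\tau)\theta_0\le2\delta$. Hence $(1-\tau)\omega\le2\delta\tau$, contrary to the choice of $\tau$.

*Step 2.* Let $v=\tau x+(1-\tau)z$ be the solution found in Step 1, and fix $0<\tau'<\varepsilon_2/\varepsilon_1$. Since $\tau'\psi_{P_2}(v)<\varepsilon_2$, Lemma 4.1 provides $y\in K_2$ with

$$
v':=\tau'v+(1-\tau')y\in S^w(\varepsilon_2,P_2).
$$

We have $v'-x=\tau'(1-\tau)(z-x)+(1-\tau')(y-x)$, so

$$
\|v'-x_1\|\le r+\rho(1-\tau\tau').
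$$

Letting $\tau$ and $\tau'$ increase to their upper bounds shows that $\operatorname{dist}(x_1,S^w(\varepsilon_2,P_2))$ is at most the right side of (5.1).

*Step 3.* Every point of $S^w(\varepsilon_2,P_2)$ belongs to $S^w(\varepsilon_1,P_2)$. By Step 1 with the problems exchanged, its distance to $S^w(\varepsilon_1,P_1)$ is at most $r+\rho(1-\omega/(\omega+2\delta))$. This proves (5.1). The assertion for $S$ follows from the density in Lemma 4.1. □

We next consider parametric problems $P(\kappa,\mu)=(K(\kappa),F(\cdot,\mu))$, where $\kappa$ and $\mu$ range over subsets $U_1$ and $U_2$ of normed spaces. Their solution sets are written $S(\varepsilon,\kappa,\mu)$ and $S^w(\varepsilon,\kappa,\mu)$.

**Theorem 5.2.** *Let $\beta>0$. Assume that, for all parameters,*

(i) *$K(\kappa)$ is nonempty and convex, with diameter at most $\rho$;*

(ii) *$F(\cdot,\mu)$ is $m_2$ $C$-convex on $K(\kappa)$, with nonempty closed bounded values;*

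(iii) *$\mathcal H(K(\kappa_1),K(\kappa_2))\le q\|\kappa_1-\kappa_2\|$;*

(iv) *$G(F(x_1,\mu_1),F(x_2,\mu_2))\le M\|x_1-x_2\|+L\|\mu_1-\mu_2\|$ for $x_i\in K(\kappa_i)$.*

*Let $\Omega\subset U_1\times U_2$ be a set on which $\omega(\beta,P(\kappa,\mu))\ge\omega>0$. Then, for $\varepsilon_i\ge\beta$ and $(\kappa_i,\mu_i)\in\Omega$,*

$$
\begin{aligned}
&\mathcal H\big(S^w(\varepsilon_1,\kappa_1,\mu_1),S^w(\varepsilon_2,\kappa_2,\mu_2)\big)\\
&\qquad\le\frac\rho\beta|\varepsilon_1-\varepsilon_2|+\Big(q+\frac{2\rho qM}{\omega}\Big)\|\kappa_1-\kappa_2\|+\frac{2\rho L}{\omega}\|\mu_1-\mu_2\|,
\end{aligned} \tag{5.3}
$$

*and the same holds for $S$. Moreover:*

(a) *If $D=\{0\}$, one may take $\Omega=U_1\times U_2$ and $\omega=\beta$.*

(b) *If $P_0=P(\kappa_0,\mu_0)$ is compact and $\beta>\varepsilon^*(P_0)$, then $\omega_0:=\omega(\beta,P_0)>0$, and one may take $\omega=\omega_0/2$ and*

$$
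\Omega=\{(\kappa,\mu):\ Mq\|\kappa-\kappa_0\|+L\|\mu-\mu_0\|\le\omega_0/8\}.
$$

*Proof.* Each $P(\kappa,\mu)$ is a problem. Indeed, its values are convex by Lemma 2.1, and $\ell\circ F(\cdot,\mu)$ is Lipschitz on the bounded set $K(\kappa)$ by Proposition 3.1(i).

For every $r>q\|\kappa_1-\kappa_2\|$, the problems $P(\kappa_i,\mu_i)$ are $(r,\delta)$-close with $\delta=Mr+L\|\mu_1-\mu_2\|$. We may assume that $\varepsilon_2\le\varepsilon_1$. By monotonicity, both margins at $\varepsilon_1$ are at least $\omega$. Apply Theorem 5.1 together with

$$
1-\frac{\varepsilon_2}{\varepsilon_1}\cdot\frac{\omega}{\omega+2\delta}\le\frac{\varepsilon_1-\varepsilon_2}{\beta}+\frac{2\delta}{\omega}, \tag{5.4}
$$

and let $r\downarrow q\|\kappa_1-\kappa_2\|$. This gives (5.3). Part (a) is Proposition 3.2(ii). Part (b) follows from Theorem 4.1 and Proposition 3.2(iii). □

**Remark 5.1.** Part (a) contains [13, Theorem 5.6] with the same constants, where $\rho$ is understood as a common bound for the diameters. It needs neither compactness nor the existence of exact solutions. When $D$ is the unit ball, assumption (iv) holds for every objective that is Lipschitz in the Hausdorff distance. Part (b) then covers values of varying shape, under a condition imposed only at the reference parameter. For scalar problems with $D=\{0\}$ and equal tolerances, (5.1) is an estimate of the type proved in [2].

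The condition in part (b) is also necessary, in the following sense.

**Theorem 5.3.** *Let $P$ be compact and $\varepsilon>0$. The following statements are equivalent:*

(a) *$\varepsilon>\varepsilon^*(P)$.*

(b) *On some neighborhood of $(\varepsilon,P)$ in $(0,\infty)\times\mathcal P$, the map $S^w$ has nonempty closed values and is Lipschitz for $\mathcal H$.*

(c) *$S^w$ is usc at $(\varepsilon',P)$ for every $\varepsilon'$ sufficiently close to $\varepsilon$.*

*Proof.* (a)⇒(b). Choose $\beta\in(\varepsilon^*(P),\varepsilon)$. By Theorem 4.1, $\omega_0:=\omega(\beta,P)>0$. Consider the pairs $(\varepsilon',P')$ with $\varepsilon'>\beta$ and $\Delta(P',P)<\omega_0/8$. For each of them,

$$
\omega(\varepsilon',P')\ge\omega_0/2,\qquad \operatorname{diam}K'\le\rho:=\operatorname{diam}K+\omega_0/4.
$$

The solution sets are nonempty and closed by Lemmas 4.1 and 4.2. For any two such pairs, Theorem 5.1 and (5.4) give

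$$
\mathcal H\big(S^w(\varepsilon_1,P_1),S^w(\varepsilon_2,P_2)\big)\le\frac\rho\beta|\varepsilon_1-\varepsilon_2|+\Big(1+\frac{4\rho}{\omega_0}\Big)\Delta(P_1,P_2).
$$

(b)⇒(c). For $\varepsilon'$ near $\varepsilon$, the set $S^w(\varepsilon',P)$ is closed in $K$, hence compact. Every open set containing it therefore contains a uniform neighborhood of it. The Lipschitz estimate now gives upper semicontinuity.

(c)⇒(a). If $\varepsilon\le\varepsilon^*(P)$, then by Theorem 4.2 upper semicontinuity fails at $(\varepsilon',P)$ for every $\varepsilon'\in(0,\varepsilon)$. □

**Remark 5.2.** Closed values are part of the usual definition of a Lipschitz set-valued map [16, Definition 9.26]. They are used in the implication (b)⇒(c), and we do not claim that implication without them.

**Corollary 5.1.** *Suppose that $D$ is weakly compact, as it always is when $Y$ is reflexive. For each $\varepsilon>0$, the problems satisfying Theorem 5.3(b) form an open dense subset of the space of compact problems. Those satisfying it for every $\varepsilon>0$, that is, those with $\varepsilon^*=0$, form a dense $G_\delta$ subset.*

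*Proof.* By Theorem 4.1 and Proposition 3.2(iii), the set $\{\varepsilon^*<\varepsilon\}$ is open. Hence $\{\varepsilon^*=0\}=\bigcap_n\{\varepsilon^*<1/n\}$ is a $G_\delta$ set. It remains to prove that this set is dense.

Let $P=(K,F)$ be compact, let $\rho=\operatorname{diam}K$, and fix $x_0\in K$. Choose norming functionals $x_n^*$, of norm at most one, for a dense sequence in $K-K$. They separate the points of $K$. Therefore

$$
g(x):=\rho^2-\sum_{n\ge1}2^{-n}\,x_n^*(x-x_0)^2
$$

is continuous and strictly concave on $K$, with values in $[0,\rho^2]$. For $\eta>0$, the problem $P^{\eta g}$ is compact and $\Delta(P,P^{\eta g})\le\eta\rho^2$. It satisfies the hypothesis of Proposition 4.1 with

$$
a=\eta\Big(g\big(\tfrac{x+y}2\big)-\tfrac12g(x)-\tfrac12g(y)\Big)>0.
$$

Thus $\varepsilon^*(P^{\eta g})=0$. □

Under uniform convexity, a Lipschitz constant can be given without computing the margin. The proof uses repeated short descent steps, a familiar idea in the theory of error bounds; compare [3].

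**Theorem 5.4.** *Let $P_i=(K_i,F_i)$, $i=1,2$, be $(r,\delta)$-close problems with $\operatorname{diam}K_i\le\rho$. Let $M,\gamma>0$ and $p\ge2$. Assume that, for $i=1,2$, $x,y\in K_i$ and $s\in[0,1]$,*

(i) *$G(F_i(x),F_i(y))\le M\|x-y\|$;*

(ii) *$F_i((1-s)x+sy)\preceq_C^{m_2}(1-s)F_i(x)+sF_i(y)+\gamma s(1-s)\|x-y\|^pD$.*

*For $0<\varepsilon_2\le\varepsilon_1$, put*

$$
\Lambda:=\max\Big\{\frac\rho{\varepsilon_1},\ \frac1\gamma\Big(\frac{kM}{\varepsilon_1}\Big)^{p-1}\Big\}.
$$

*Then*

$$
\mathcal H\big(S^w(\varepsilon_1,P_1),S^w(\varepsilon_2,P_2)\big)\le r+2\Lambda\delta+\rho\Big(1-\frac{\varepsilon_2}{\varepsilon_1}\Big),
$$

*and the same holds for $S$.*

*Proof.* Fix $\eta\in(0,1)$, and set $l=\eta\varepsilon_1/(kM)$ and $a=(1-\eta)l/\Lambda$.

*Step 1.* Let $x\in K_2\setminus S^w(\varepsilon_1,P_2)$. Choose $y\in K_2$ with $F_2(y)+\varepsilon_1e\preceq F_2(x)$, and put $R=\|x-y\|$. By (2.2) and Proposition 3.1(i),

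$$
\varepsilon_1/(kM)\le R\le\rho.
$$

Let $s=l/R\le\eta$ and $z=(1-s)x+sy$. Then $\|z-x\|=l$, and (ii) gives

$$
F_2(z)+s\varepsilon_1e+\gamma s(1-s)R^p\,d\preceq F_2(x).
$$

Here $s\varepsilon_1\ge l\varepsilon_1/\rho\ge a$ and $\gamma s(1-s)R^p\ge(1-\eta)\gamma lR^{p-1}\ge a$. Hence $F_2(z)+au\preceq F_2(x)$.

*Step 2.* Start from a partner of $x_1\in S^w(\varepsilon_1,P_1)$, and repeat Step 1 as long as the current point is outside $S^w(\varepsilon_1,P_2)$. The function $\theta_{P_2}(\varepsilon_1,\cdot)$ is initially at most $2\delta$, as in (5.2). It decreases by at least $a$ at each step, and it is nonnegative outside $S^w(\varepsilon_1,P_2)$. The process therefore stops after at most $2\delta/a+1$ steps, and

$$
\operatorname{dist}\big(x_1,S^w(\varepsilon_1,P_2)\big)\le r+\frac{2\Lambda\delta}{1-\eta}+l.
$$

Letting $\eta\downarrow0$ and exchanging the problems proves the bound for equal tolerances.

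*Step 3.* By Lemma 4.1, as in Step 2 of the proof of Theorem 5.1,

$$
\mathcal H\big(S^w(\varepsilon_1,P_2),S^w(\varepsilon_2,P_2)\big)\le\rho(1-\varepsilon_2/\varepsilon_1).
$$

The triangle inequality and the density of $S$ in $S^w$ finish the proof. □

**Remark 5.3.** Suppose that $X$ is a Hilbert space, $\|x\|\le R_0$ on $K$, and $F$ is $M$-Lipschitz for $G$. Put $g(x)=\gamma(R_0^2-\|x\|^2)$. Then $F^g$ satisfies (ii) with $p=2$, and (i) with constant $M+2\gamma R_0$. So an arbitrarily small regularization gives a Lipschitz constant of order $1/\varepsilon$, as in (1.1), with a coefficient depending on $\gamma$.

The first of the following examples shows that (5.1) cannot be improved for any admissible choice of its parameters.

**Example 5.1.** Use the interval setting of Example 4.1. Let $\rho>0$, $r,\delta\ge0$, $0<\varepsilon_2\le\varepsilon_1$ and $0<\omega\le\varepsilon_1$ be arbitrary. Let $X=\mathbb R^2$ with norm $\rho\|\cdot\|_\infty$, and let $K=[0,1]^2$. Put

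$$
\tau:=\frac{\varepsilon_2}{\varepsilon_1}\cdot\frac{\omega}{\omega+2\delta},\qquad \nu:=\varepsilon_1e-\omega u\in V.
$$

For $b\in\{\omega,\omega+2\delta\}$, define the affine map

$$
F_b(x):=-Wd+\Big(bx_1-\frac{b-\omega}2\Big)u+\frac{x_2}{\tau}\,\nu,
$$

where $W$ is so large that all values are intervals. The functional

$$
\lambda(se+td):=\frac\omega{\varepsilon_1}s+\Big(1-\frac\omega{\varepsilon_1}\Big)t
$$

is monotone, with $\lambda(u)=1$ and $\lambda(\nu)=0$. Applying it to the relations defining $\psi$ and $\theta$ for $(K,F_b)$ gives

$$
\psi(x)\le\frac{\varepsilon_1bx_1}{\omega},\qquad \theta(\varepsilon,x)\le bx_1-\frac{\omega\varepsilon}{\varepsilon_1}.
$$

The second inequality is an equality when $x_2\ge\tau\varepsilon/\varepsilon_1$, as the point $y=(0,x_2-\tau\varepsilon/\varepsilon_1)$ shows. In particular, $\theta(0,x)=bx_1$. The margin at $\varepsilon_1$ is thus exactly $\omega$, and it is attained at $(0,1)$.

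For $b=\omega$, every point of $K$ is a weak $\varepsilon_1$-minimal solution. For $b=\omega+2\delta$ and $x_1,x_2>\tau$, we have $\theta(\varepsilon_2,x)=b(x_1-\tau)>0$. Hence every weak $\varepsilon_2$-minimal solution of this second problem has a coordinate at most $\tau$.

Let $P_1=(K,F_\omega)$, and let $P_2$ be $(K,F_{\omega+2\delta})$ translated in $X$ by $-(r/\rho)(1,1)$. Since

$$
F_{\omega+2\delta}(x)-F_\omega(x)=\delta(2x_1-1)u\quad\text{in }V,
$$

these problems are $(r,\delta)$-close. The point $(1,1)\in S^w(\varepsilon_1,P_1)$ is at distance at least $r+\rho(1-\tau)$ from $S^w(\varepsilon_2,P_2)$. So equality holds in (5.1).

**Example 5.2.** In the same interval setting, let $K=[-1,1]$ and $F(x)=[x,x+w_0(x)]$, where $w_0(x)=2-|x|^p$ and $p\ge2$. Since $|x|^p$ is uniformly convex of order $p$, this problem satisfies (i) and (ii) of Theorem 5.4 for some $M$ and $\gamma$. Its values are not all translates of one set.

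Fix $0<\varepsilon<1$. Choose $\phi\in C^2(\mathbb R)$ with $|\phi|\le2$ and $\phi(t)=t$ on $[-1,1]$. Replace $w_0$ by

$$
w_\delta(x):=w_0(x)+\delta\phi(x/\varepsilon).
$$

The added term has zero second derivative on $[-\varepsilon,\varepsilon]$. Hence, for small $\delta>0$, we have $w_\delta''\le\frac12w_0''$ on $K$, and (i) and (ii) hold with $2M$ and $\gamma/2$. The new problem is $(0,2\delta)$-close to the original one.

By strict concavity, $x$ fails to be a weak $\varepsilon$-minimal solution exactly when $x-\varepsilon>-1$ and $w_\delta(x-\varepsilon)>w_\delta(x)$. For small $\delta\ge0$, the solution set is therefore $[-1,x_\delta]$, where $x_\delta\in(0,\varepsilon)$ solves $x^p-(\varepsilon-x)^p=\delta$. Thus $x_0=\varepsilon/2$ and

$$
\lim_{\delta\downarrow0}\frac{x_\delta-x_0}{\delta}=\frac1{2p}\Big(\frac2\varepsilon\Big)^{p-1}.
$$

So the order $\varepsilon^{1-p}$ in Theorem 5.4 is optimal.

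## 6. Conclusions

We have extended Lipschitz stability of approximate solutions under the $m_2$-order from translates of one set to convex objectives whose values change shape. On bounded feasible sets, a positive margin gives the optimal estimate (5.1), which contains the theorem of [13]. For compact problems, the approximate weak solution map is locally closed-valued and Lipschitz exactly above a critical tolerance determined by the tight points. When $D$ is weakly compact, this critical tolerance is zero on a dense $G_\delta$ set of compact problems.

## References

[1] Ansari, Q. H.; Hussain, N.; Sharma, P. K. Convergence of the solution sets for set optimization problems. *J. Nonlinear Var. Anal.* **6** (2022), no. 3, 165–183.

[2] Attouch, H.; Wets, R. J.-B. Quantitative stability of variational systems: III. ε-approximate solutions. *Math. Programming* **61** (1993), 197–214.

[3] Azé, D.; Corvellec, J.-N. Characterizations of error bounds for lower semicontinuous functions on metric spaces. *ESAIM Control Optim. Calc. Var.* **10** (2004), 409–425.

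[4] Eichfelder, G.; Gerlach, T. On classes of set optimization problems which are reducible to vector optimization problems and its impact on numerical test instances. Preprint M 18/01, Technische Universität Ilmenau, 2018.

[5] Gupta, M.; Srivastava, M. Approximate solutions and Levitin–Polyak well-posedness for set optimization using weak efficiency. *J. Optim. Theory Appl.* **186** (2020), 191–208.

[6] Han, Y. Directional derivatives and error bounds of merit functions in vector optimization. Preprint, arXiv:2607.18781, 2026.

[7] Han, Y. Cone sequential compactness, weak minimal point sets, and applications to set optimization problems. Preprint, arXiv:2612.31957, 2026.

[8] Han, Y.; Li, S.-J. Stability of the approximate solution sets for set optimization problems with the perturbations of feasible set and objective mapping. *Optimization* **73** (2023), no. 13, 3755–3785.

[9] Hörmander, L. Sur la fonction d'appui des ensembles convexes dans un espace localement convexe. *Ark. Mat.* **3** (1955), 181–186.

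[10] Karaman, E.; Soyertem, M.; Atasever Güvenç, İ.; Tozkan, D.; Küçük, M.; Küçük, Y. Partial order relations on family of sets and scalarizations for set optimization. *Positivity* **22** (2018), no. 3, 783–802.

[11] Liu, C. G.; Ng, K. F.; Yang, W. H. Merit functions in vector optimization. *Math. Program.* **119** (2009), 215–237.

[12] Preechasilp, P.; Wangkeeree, R. A note on semicontinuity of the solution mapping for parametric set optimization problems. *Optim. Lett.* **13** (2019), no. 5, 1085–1094.

[13] Preechasilp, P.; Wangkeeree, R. Continuity and Lipschitz properties of approximate weak solution maps via nonlinear scalarization. *Carpathian J. Math.* **43** (2027), no. 1, 69–91.

[14] Rådström, H. An embedding theorem for spaces of convex sets. *Proc. Amer. Math. Soc.* **3** (1952), 165–169.

[15] Robinson, S. M. An application of error bounds for convex programming in a linear space. *SIAM J. Control* **13** (1975), 271–273.

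[16] Rockafellar, R. T.; Wets, R. J.-B. *Variational analysis*. Springer, Berlin, 1998.

[17] Yang, M.; Li, T.; Xu, G. Continuity of the solutions sets for parametric set optimization problems. *J. Inequal. Appl.* **2024** (2024), Article 62.
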